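\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\REV}{\operatorname{REV}}
\newcommand{\BREV}{\operatorname{BREV}}
\newcommand{\WEL}{\operatorname{WEL}}
\newcommand{\VCG}{\operatorname{VCG}}
\newcommand{\RVCG}{\operatorname{RVCG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_{\ge0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{An Approximate Bulow--Klemperer Theorem for Combinatorial Auctions
with Independent Regular Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ independent, not necessarily identical bidders whose value for
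each bundle is a maximum of nonnegative linear functions of independent regular
attributes. The model allows complements and substitutes of any degree, under
any feasibility constraint that permits dropping a bidder. Write $\mathrm{REV}$
for the optimal Bayesian revenue and $w$ for the largest number of bidders who
can win together.

We prove that $O_\varepsilon(\log 2w)$ independent copies of each bidder let a
prior-independent auction earn
\[
 (1-\varepsilon)\,\mathrm{REV},
\]
however many items and attributes there are. The auction invites a random set of
copies and runs VCG without reserves, serving at most one copy of each bidder.
For $\alpha$-strongly regular attributes, $O_\varepsilon(1/\alpha)$ copies
suffice, even against first-best welfare. With only two copies and no
randomization, VCG is an $O(\min\{\log 2w,1/\alpha\})$-approximation.

For fixed $\varepsilon$, the dependence $\min\{\log 2w,1/\alpha\}$ is optimal
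among universally truthful mechanisms, including those that know the
distributions. The loss $\varepsilon$ is also necessary: in this model, no number
of copies lets a prior-independent dominant-strategy mechanism always earn the
full optimal revenue.
\end{abstract}

\section{Introduction}

The theorem of Bulow and Klemperer~\cite{BK96} says that competition can replace
optimal auction design. For one item and i.i.d.\ regular values, the
second-price auction with an extra bidder earns as much as the best auction
without that bidder. Such a guarantee is most useful when there are many items,
since optimal mechanisms are then poorly understood. A line of work starting
with~\cite{EFFTW17a} therefore asks how many extra bidders a simple multi-item
auction needs.

Huang~\cite{Huang26} recently gave a sharp answer for one additive bidder with
independent regular items: a second bidder and a second-price auction for the
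grand bundle suffice. He asked for simple formats that compete with the optimal
revenue from several bidders. For several i.i.d.\ additive bidders, Cai and
Saxena~\cite{CS21} recover a $1-\varepsilon$ fraction by enlarging the market by
a factor $O(1/\varepsilon)$. Neither bound depends on the number of items. Both
proofs use additivity.

Combinatorial auctions, however, exist largely because bidders have
complements, and complements cause trouble on both sides of the comparison. The
VCG auction can earn nothing even when bidders compete for the same
items~\cite{AM06}. Optimal mechanisms, meanwhile, become more powerful. Already
for one bidder, their advantage over separate selling and bundling can grow
linearly with the degree of complementarity~\cite{EFFTW17b}.

We show that regularity removes this dependence. The competition needed for
nearly optimal revenue can be bounded without reference to the number of items,
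the degree of complementarity, or the structure of the feasibility constraint.
Only the number of simultaneous winners enters, and only logarithmically.

\subsection{Our Results}

Bidder $i$ has a private vector $V_i$ of independent nonnegative
\emph{attributes}, and different bidders are independent. An outcome gives each
bidder a nonnegative vector $x_i$, worth $V_i\cdot x_i$. The finite set of
feasible outcomes is arbitrary, except that any $x_i$ may be replaced by zero.
Let $w\ge1$ be the largest number of nonzero vectors in an outcome.

The model covers every combinatorial auction in which bundle values are maxima of
nonnegative linear functions of the attributes (\cref{sec:prelim}). With $m$
items, $w\le\min\{n,m\}$. Examples include:
\begin{itemize}[nosep]
\item additive, unit-demand and constrained-additive bidders;
\item multi-minded bidders, with an independent value for each desired bundle;
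\item the hypergraph valuations of~\cite{EFFTW17b}, with an independent weight
for each set of complementary items;
\item item values that are nonnegative combinations of independent
factors~\cite{BDHS15}.
\end{itemize}

Write $\REV$ for the optimal Bayesian revenue from the $n$ original bidders,
with lotteries allowed, and $\WEL$ for their expected optimal welfare. We assume
that every attribute is $\alpha$-strongly regular for some $\alpha\in[0,1/2]$.
The case $\alpha=0$ is ordinary regularity, and monotone hazard rate
distributions qualify with $\alpha=1/2$. With the convention $1/0=\infty$, put
\[
 \Lambda:=\min\{\log 2w,\ 1/\alpha\}.
\]

\paragraph{Nearly Optimal Revenue from Competition.}
Following Hartline and Roughgarden~\cite{HR09}, we replace each bidder by $K$
independent copies, of whom at most one may be served. For i.i.d.\ bidders, this
means splitting $Kn$ bidders into $n$ groups of size $K$. Our auction invites a
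random set of copies and runs VCG among them. The law of this set depends only on
$n$, $K$ and $\varepsilon$. Let $\RVCG_{K,\varepsilon}$ denote its expected
revenue.

\begin{theorem}[Competition with complements]
\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that the
attributes are independent and $\alpha$-strongly regular, where
$\alpha\in[0,1/2]$. If $0<\varepsilon<1$ and
\[
 K\ge\frac{C\log(2/\varepsilon)}{\varepsilon}\cdot
      \min\left\{\log\frac{2w}{\varepsilon},\ \frac1\alpha\right\},
\]
then $\RVCG_{K,\varepsilon}\ge(1-\varepsilon)\REV$. If $\alpha>0$ and
$K\ge C\log(2/\varepsilon)/(\alpha\varepsilon)$, then moreover
$\RVCG_{K,\varepsilon}\ge(1-\varepsilon)\WEL$.
\end{theorem}

The seller needs to know which bidders are copies of one another, and nothing
else about the distributions. The auction is a distribution over deterministic
dominant-strategy mechanisms. The benchmark knows the distributions, may use
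lotteries, and needs only Bayesian incentives. We make no computational claim,
since the auction must maximize welfare exactly.

\paragraph{One Duplicate per Bidder.}
Let $\VCG_K$ be the expected VCG revenue when all $K$ copies of every bidder take
part.

\begin{theorem}[Two copies]
\label{thm:two}
For independent $\alpha$-strongly regular attributes with $\alpha\in[0,1/2]$,
\[
 \REV\le400\,\Lambda\cdot\VCG_2 .
\]
\end{theorem}

A sample can play the role of the duplicate. Hence one sample per bidder gives a
universally truthful $O(\Lambda)$-approximation in the original market
(\cref{cor:sample}). For a single bidder with independent regular attributes, we
also show that one price for the grand bundle is a $12$-approximation, whatever
the degree of complementarity (\cref{cor:bundle}).

\paragraph{Lower Bounds.}
The dependence on $\Lambda$ in both theorems is optimal among universally
truthful mechanisms. Knowledge of the distributions does not help.

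\begin{theorem}[A matching lower bound]
\label{thm:lower}
For every $w\ge64$ and $\alpha\in[0,1/2]$, there is a combinatorial auction with
$w$ multi-minded bidders, $O(w^4)$ items and independent $\alpha$-strongly
regular attributes in which, for every $K\ge1$, every universally truthful
mechanism for $K$ copies of each bidder earns at most $(72K/\Lambda)\REV$.
\end{theorem}

Thus, for each fixed $\varepsilon$, universally truthful mechanisms need
$\Theta(\Lambda)$ copies in the worst case. Our last result explains why
\cref{thm:main} is approximate while Huang's additive theorem is exact.

\begin{theorem}[Exact recovery is impossible]
\label{thm:exact}
There is an environment with one bidder and two attributes such that, for every
$K$, every prior-independent dominant-strategy mechanism for $K$ copies earns
strictly less than $\REV$ for some independent $1/2$-strongly regular attributes.
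This holds even if the mechanism uses lotteries.
\end{theorem}

\subsection{Our Techniques}

VCG revenue is welfare minus the bidders' utilities, which we call rents. The
proof bounds the rents by the revenue, and then randomizes the size of the market
to make their effect negligible.

\paragraph{Regularity as a scaling inequality.}
Huang~\cite{Huang26} turns regularity into a one-dimensional variation bound and
sums it over independent coordinates. He applies the result to the grand-bundle
value minus the bidder's utility. For additive values this difference is
monotone, but in our model it need not be. We apply the same tensorization to
level sets of the utility itself, which is always monotone. In integrated form,
it says that multiplying all attributes by $\lambda<1$ multiplies the odds of any
increasing event by at most $\lambda$. For every menu with nonnegative prices,
utility $u$ and payment $p$, this yields
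\[
 z\Pr[u>z]\le\E[p]+\int_0^z\Pr[u>y]^2\,dy .
\]

\paragraph{Rents at each scale.}
Fix the bids outside one group of copies. The group then faces a menu of VCG
prices, and its members hold a second-price auction for the right to use that
menu. All complementarities are absorbed into the menu. The quadratic term above
is paid for by the second price, and so the expected number of winners with rent
above $z$ is at most $4\VCG_K/z$. Each scale of rents therefore contributes
$O(\VCG_K)$ to welfare.

Only $O(\log 2w)$ scales matter. Rents below $\VCG_K/w$ sum to at most $\VCG_K$.
Very large values may have infinite expectation, but they typically come from a
single attribute, and no mechanism can extract much from them.

\paragraph{Randomizing the market size.}
A logarithmic approximation is far from $1-\varepsilon$. To close the gap, invite
each copy with probability $s$, and let $F(s)$ be the expected welfare, suitably
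truncated. Expected VCG revenue is then $F(s)-sF'(s)$. With complements, $F$ need
not be concave, and this quantity can be small at any particular $s$. On average,
however,
\[
 \int_{s_0}^{1/2}\bigl(F(s)-sF'(s)\bigr)\frac{s_0}{s^2}\,ds
 =F(s_0)-2s_0F(1/2).
\]
For $s_0$ slightly larger than $1/K$, the first term is at least nearly the
welfare of the original market. The rent bound shows that the second term is
recovered by inviting everyone with a small probability.

\subsection{Related Work}

Hartline and Roughgarden~\cite{HR09} study VCG with one duplicate of each
single-parameter bidder. They prove a $2$-approximation for regular values under
matroid constraints, and a $3$-approximation for monotone hazard rates under
downward-closed constraints. Cole and Rao~\cite{CR17} extend the latter to
strongly regular values, and~\cite{DRY15} develops the connection between
duplicates and samples. \Cref{thm:two} is a multidimensional counterpart of these
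results. Limiting supply as a way to create competition is due to~\cite{RTY12}.

For i.i.d.\ additive bidders with regular items, the number of extra bidders that
unrestricted VCG needs to match optimal revenue grows with the number of
items~\cite{EFFTW17a,FFR18,BW19,DRWX24}. It is $\Theta(n/\alpha)$ for
$\alpha$-strongly regular items~\cite{BCFLW25}. Approximate recovery was
introduced in~\cite{FFR18} and extended to many additive bidders
in~\cite{CS21}. Cai and Saxena observe that either VCG with more bidders collects
nearly all the original welfare, or welfare grows enough for an approximation
mechanism to take over. Our last step follows this idea. Their argument uses
order statistics item by item, and the integral over market sizes replaces it
here. In the additive settings they treat, the bounds
of~\cite{Huang26,CS21,BCFLW25} are stronger than ours.

Simple mechanisms are constant-factor approximations for one additive
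bidder~\cite{BILW20,Huang26,GH26}, one subadditive bidder~\cite{RW18} and many
XOS bidders~\cite{CZ17}, assuming independent items but not regularity. For one
bidder with complements and arbitrary independent weights, the factor is linear
in the degree of complementarity~\cite{EFFTW17b}. For unrestricted valuations,
Micali and Valiant~\cite{MV08} obtain as revenue a logarithmic fraction of the
welfare available without the best bidder. Logarithmic approximations are thus
familiar in combinatorial auctions. The point of \cref{thm:main} is that a
logarithmic amount of competition brings VCG itself to nearly all of the Bayesian
optimum.

Our scaling inequality is related to the Moore--Shannon inequality~\cite{MS56}
and to closure theorems in reliability theory~\cite{BS76}. Its one-dimensional
case with $\alpha=0$ is essentially the quasi-regularity of Feng and
Jin~\cite{FJ24}. The treatment of high values combines the core--tail
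split~\cite{LY13}, upward-closed regions as in~\cite{CDW16}, and the stopping
argument of Hoffmann-J{\o}rgensen~\cite{HJ74}. The proof of \cref{thm:lower} uses
the single-parameter bound on deterministic mechanisms from~\cite{CHMS10}.

\section{Preliminaries}
\label{sec:prelim}

Bidder $i\in[n]$ has type $V_i\in\Rp^{d_i}$, and all coordinates of all types are
independent. An \emph{environment} is a finite set $\X$ of outcomes
$x=(x_1,\ldots,x_n)$ with $x_i\in\Rp^{d_i}$, closed under replacing any $x_i$ by
$0$. Utilities are quasilinear. The largest value available to type $v$ of bidder
$i$ is
\[
 S_i(v):=\max_{x\in\X}v\cdot x_i .
\]
This function is nondecreasing, subadditive and positively homogeneous. All
logarithms are natural, and $\E[Y;A]$ means $\E[Y\one_A]$.

\paragraph{Mechanisms and Menus.}
The benchmark $\REV$ is the supremum of expected revenue over Bayesian incentive
compatible, interim individually rational mechanisms. A \emph{dominant-strategy}
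mechanism is truthful and individually rational at every profile of reports, in
expectation over its own randomness. A mechanism is \emph{universally truthful}
if it is a distribution over deterministic dominant-strategy mechanisms. It is
\emph{prior-independent} if it does not depend on the type distributions.

A \emph{menu} for bidder $i$ assigns to each $v\in\Rp^{d_i}$ a payment $p(v)$ and
a vector $x(v)$ in the convex hull of $\{x_i:x\in\X\}$, such that
\[
 u(v):=v\cdot x(v)-p(v)\ge\max\{0,\ v\cdot x(v')-p(v')\}
 \qquad\text{for all }v,v'.
\]
Then $u$ is convex and nondecreasing, with subgradient $x(v)$ at $v$. The interim
rule of a Bayesian mechanism is a menu, after types outside the support are given
their favorite option from its closure. Fixing the other bids in a
dominant-strategy mechanism also gives a menu.

\paragraph{Copies and VCG.}
In the enlarged market, group $i$ consists of $K$ independent copies of bidder
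$i$. An outcome chooses $x\in\X$ and gives each $x_i$ to one member of group $i$.
Let $N$ be the set of all $Kn$ copies, and let $N_1$ contain the first copy in
each group. For $A\subseteq N$, let $W(A)$ be the optimal welfare when only
members of $A$ may be served. Thus $\WEL=\E[W(N_1)]$.

VCG on $A$ chooses an optimal outcome and leaves copy $b$ the utility
$W(A)-W(A\setminus b)$. Its payments are nonnegative, and its revenue is
\begin{equation}
\label{eq:vcg}
 W(A)-\sum_{b\in A}\bigl(W(A)-W(A\setminus b)\bigr).
\end{equation}

\paragraph{Combinatorial Auctions.}
Suppose that bidder $i$ values bundle $B$ at $\max_{y\in Y_i(B)}V_i\cdot y$. Here
$Y_i(B)$ is a public finite set of nonnegative vectors that grows with $B$, and
$Y_i(\emptyset)=\{0\}$. Let $\X$ consist of all $x$ with $x_i\in Y_i(B_i)$ for
some disjoint bundles $B_1,\ldots,B_n$. Then $S_i$ is the value of the grand
bundle. The function $W$ is the same in both descriptions, so VCG revenue is the
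same too.

Any mechanism that allocates bundles gives a mechanism for $\X$: replace bundle
$B_i$ by the vector in $Y_i(B_i)$ that is best for the reported type. Payments
and truthful utilities are unchanged, and utilities from misreporting can only
fall. Revenue upper bounds for $\X$ therefore apply to the combinatorial auction.

\paragraph{Regularity.}
For $\alpha\in[0,1)$, put $\beta:=1/(1-\alpha)$. Let $v(q)$ be the value of a
nonnegative attribute at upper-tail probability $q$. The attribute is
\emph{$\alpha$-strongly regular} if
\[
 \psi(z):=v\bigl((1+z)^{-\beta}\bigr)
\]
is concave on $(0,\infty)$. For a smooth density, this is the usual requirement
that the virtual value have derivative at least $\alpha$~\cite{CR14}. For
$\alpha=0$, it is equivalent to concavity of the revenue curve $qv(q)$, and we
say \emph{regular}. The condition becomes weaker as $\alpha$ decreases, because
$z\mapsto(1+z)^c-1$ is increasing and concave for $0<c\le1$.

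We use one standard inequality. For $r=2$, it is the Efron--Stein inequality.

\begin{lemma}[{\cite{LO00}; see also \cite[Chapter 14]{BLM13}}]
\label{lem:tensor}
Let $1<r\le2$, and let $f$ be a bounded nonnegative function of finitely many
independent random variables. Write $\E_j$ for expectation over the $j$th
variable alone. Then
\[
 \E[f^r]-(\E f)^r\le\sum_j\E\bigl[\E_j[f^r]-(\E_jf)^r\bigr].
\]
\end{lemma}

\section{Revenue and Rents under Regularity}
\label{sec:rents}

In this section we bound the rents that VCG leaves to the bidders. We begin with
one bidder, whose type $V$ has independent $\alpha$-strongly regular coordinates.

\subsection{A Scaling Inequality}

A set $A\subseteq\Rp^d$ is \emph{increasing} if $v\in A$ and $v'\ge v$ imply
$v'\in A$.

\begin{lemma}
\label{lem:scaling}
Let $A$ be an increasing Borel set, and let $q:=\Pr[V\in A]$. For
$0<\lambda\le1$,
\[
 \Pr[\lambda V\in A]\le h_\lambda(q):=
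 q\left(\frac{\lambda}{1-(1-\lambda)q^{1/\beta}}\right)^{\beta}.
\]
\end{lemma}
\begin{proof}
Write $V_j=\psi_j(Z_j)$, where the $Z_j$ are independent with
$\Pr[Z_j>z]=(1+z)^{-\beta}$. Each $\psi_j$ is nonnegative, nondecreasing and
concave, so $\lambda\psi_j(z)\le\psi_j(\lambda z)$. The set
$A':=\{z:(\psi_j(z_j))_j\in A\}$ is increasing. With
$P(\lambda):=\Pr[\lambda Z\in A']$, we have
\[
 \Pr[\lambda V\in A]\le P(\lambda),\qquad P(1)=q.
\]
The laws of $\lambda Z$ for different $\lambda>0$ have the same null sets, so we
may assume $P>0$.

The variable $\lambda Z_j$ has density $\beta\lambda^\beta(\lambda+z)^{-\beta-1}$
and tail $Q(z):=(\lambda/(\lambda+z))^\beta$. Applying $\lambda\partial_\lambda$
to the logarithm of the density gives $\beta-(\beta+1)Q(z)^{1/\beta}$. This is
bounded, so we may differentiate under the integral:
\[
 \lambda P'(\lambda)=\sum_j
 \E\bigl[\beta-(\beta+1)Q(\lambda Z_j)^{1/\beta};\ \lambda Z\in A'\bigr].
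\]
Fix all coordinates except $j$, and let $a_j$ be the conditional probability that
$\lambda Z\in A'$. Up to a null set, this event says that the uniform variable
$Q(\lambda Z_j)$ is below $a_j$. The conditional expectation in the $j$th term is
therefore $\beta(a_j-a_j^{1+1/\beta})$. Apply \cref{lem:tensor} to the indicator
of $\lambda Z\in A'$, with $r=1+1/\beta$, to get
\[
 \lambda P'(\lambda)\ge\beta\bigl(P(\lambda)-P(\lambda)^{1+1/\beta}\bigr).
\]
Equivalently, $\lambda(P(\lambda)^{-1/\beta}-1)$ is nonincreasing. For
$\lambda\le1$ it is thus at least $q^{-1/\beta}-1$, which rearranges to
$P(\lambda)\le h_\lambda(q)$.
\end{proof}

Scaling a type down costs the bidder a limited amount of utility, because the
bidder can keep the same option. Comparing this with \cref{lem:scaling} gives a
lower bound on payments.

\begin{lemma}
\label{lem:menu}
Consider a menu with nonnegative payments, and put $q(y):=\Pr[u(V)>y]$.
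\begin{enumerate}[label=(\alph*),nosep]
\item For every $z>0$, we have $z\,q(z)\le\E[p(V)]+\int_0^zq(y)^2\,dy$.
\item If $\alpha>0$, then
$(1-\alpha)\,\E[u(V)+p(V)]\ge\int_0^\infty q(y)\bigl(1-q(y)^{1-\alpha}\bigr)\,dy$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<\lambda<1$. Type $\lambda v$ can choose the option of type $v$, so
\begin{equation}
\label{eq:ray}
 u(\lambda v)\ge\lambda u(v)-(1-\lambda)p(v).
\end{equation}
The sets $\{u>y\}$ are increasing, so
$\Pr[u(\lambda V)>y]\le h_\lambda(q(y))$.

For (a), use \cref{lem:scaling} with $\beta=1$, which is valid because the
attributes are regular. Then $h_\lambda(q)\le\lambda q+(1-\lambda)q^2$. Since
$p\ge0$, inequality~\eqref{eq:ray} gives
\[
 \min\{u(\lambda V),\lambda z\}\ge\lambda\min\{u(V),z\}-(1-\lambda)p(V).
\]
Taking expectations,
\[
 \int_0^{\lambda z}\bigl(\lambda q+(1-\lambda)q^2\bigr)\,dy
 \ge\lambda\int_0^zq\,dy-(1-\lambda)\E[p(V)].
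\]
Now $\int_{\lambda z}^zq\,dy\ge(1-\lambda)zq(z)$. Hence
$\lambda zq(z)\le\E[p(V)]+\int_0^zq^2\,dy$, and we let $\lambda\uparrow1$.

For (b), all expectations are finite, since each $\psi_j$ grows at most linearly
and $\beta>1$. By~\eqref{eq:ray},
\[
 \E[u(V)+p(V)]\ge\frac{\E[u(V)]-\E[u(\lambda V)]}{1-\lambda}
 \ge\int_0^\infty\frac{q-h_\lambda(q)}{1-\lambda}\,dy .
\]
The integrand is nonnegative and tends to $\beta q(1-q^{1-\alpha})$ as
$\lambda\uparrow1$. Fatou's lemma finishes the proof.
\end{proof}

\subsection{The Rents of VCG}

We now run VCG on all of $N$. Let $U_i$ be the total utility of group $i$.
Competition within the group pays for the nonlinear terms in \cref{lem:menu}.

\begin{theorem}
\label{thm:rents}
Let $K\ge2$, and suppose that the attributes are independent and
$\alpha$-strongly regular with $\alpha\in[0,1/2]$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $z>0$, we have $\sum_i\Pr[U_i>z]\le4\VCG_K/z$.
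\item If $\alpha>0$, then $\E[W(N)]\le(19/\alpha)\VCG_K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a group $i$ and condition on all types outside it. For each vector $a$ that
the group can receive, let $O(a)$ be the largest welfare of the other groups
subject to $x_i=a$. The group can always be dropped, so
$\pi(a):=O(0)-O(a)\ge0$. Define the surplus of copy $c$ in the group by
\[
 \sigma_c:=\max_a\{V_c\cdot a-\pi(a)\}\ge0 .
\]
These $K$ surpluses are i.i.d. Let $\sigma_{(1)}\ge\sigma_{(2)}$ be the largest
two, and put $T_c:=\max_{c'\ne c}\sigma_{c'}$.

The optimal welfare is $O(0)+\sigma_{(1)}$. Hence copy $c$ has utility
$(\sigma_c-T_c)^+$, and $U_i=\sigma_{(1)}-\sigma_{(2)}$. If $\sigma_{(1)}>0$,
then a copy with the largest surplus receives some $a\ne0$ and pays
$\pi(a)+\sigma_{(2)}$. So the group always pays at least $\sigma_{(2)}$.

Let $\rho$ be the group's conditional expected payment, and put
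\[
 q(y):=\Pr[\sigma_c>y],\qquad r(y):=Kq(y)(1-q(y))^{K-1}.
\]
Here $r(y)$ is the probability that exactly one surplus exceeds $y$, so the
conditional expected rent is $\overline U:=\int_0^\infty r\,dy$. The probability
that exactly two exceed $y$ is $\binom K2q^2(1-q)^{K-2}\ge qr/2$. Therefore
\begin{equation}
\label{eq:second}
 \int_0^\infty qr\,dy\le2\,\E[\sigma_{(2)}]\le2\rho .
\end{equation}

For (a), fix also the types of the other copies in the group. Copy $c$ then faces
a menu with nonnegative payments $p_c$, and its utility exceeds $y\ge0$ with
probability $q(T_c+y)$. If $T_c<z$, apply \cref{lem:menu}(a) at level $z-T_c$.
This gives
\[
 (z-T_c)^+q(z)\le\E_{V_c}[p_c]+\int_0^z\one_{\{T_c\le y\}}q(y)^2\,dy ,
\]
which also holds trivially if $T_c\ge z$. Average over the other copies and sum
over $c$. Since $\Pr[T_c\le y]=(1-q(y))^{K-1}$, we obtain
\[
 \E\bigl[(z-\sigma_{(2)})^+;\ \sigma_{(1)}>z\bigr]
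 \le\rho+\int_0^zqr\,dy\le3\rho .
\]
Adding $\E[\sigma_{(2)}]\le\rho$ shows that
$z\Pr[U_i>z]\le z\Pr[\sigma_{(1)}>z]\le4\rho$. Remove the conditioning and sum
over the groups.

For (b), apply \cref{lem:menu}(b) to the same menus. Averaging and summing as
before gives
\[
 (1-\alpha)(\overline U+\rho)\ge\int_0^\infty r\,(1-q^{1-\alpha})\,dy .
\]
We have $q^{1-\alpha}\le\alpha/2+4q$. Indeed, if $q\le\alpha^2/4$, then
$q^{1-\alpha}\le\sqrt q\le\alpha/2$. Otherwise
$q^{-\alpha}\le(2/\alpha)^{2\alpha}\le4$. By~\eqref{eq:second}, the right side is
thus at least $(1-\alpha/2)\overline U-8\rho$. It follows that
$\overline U\le18\rho/\alpha$. Welfare is revenue plus rents, so
$\E[W(N)]\le(1+18/\alpha)\VCG_K$.
\end{proof}

\section{The Comparison with Optimal Revenue}
\label{sec:benchmark}

For $\alpha>0$, \cref{thm:rents}(b) compares VCG with welfare, and hence with
$\REV$. For regular attributes, expected welfare may be infinite. We therefore
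bound separately what any mechanism can collect from types with very high values.

\subsection{Revenue from High Types}

Fix one bidder and drop its index. Write $S:=S(V)$ when no argument is shown. The
next lemma compares an arbitrary menu with a single price for access to the
bidder's best outcome.

\begin{lemma}
\label{lem:tail}
Suppose that the attributes are independent and regular. Let $\tau>0$ satisfy
$h:=\Pr[S>\tau]\le1/2$. Then every menu satisfies
$\E[p(V);\ S>3\tau]\le9\tau h$.
\end{lemma}
\begin{proof}
Let $a_j$ be the largest amount of attribute $j$ that the bidder can receive, so
$a_jV_j\le S$. Put $h_j:=\Pr[a_jV_j>\tau]$ and $o_j:=h_j/(1-h_j)$. For
$y\ge\tau$, \cref{lem:scaling} with $\beta=1$ and $\lambda=\tau/y$ gives
\begin{equation}
\label{eq:tails}
 \Pr[S>y]\le\frac{2\tau h}{y},\qquad \Pr[a_jV_j>y]\le\frac{\tau o_j}{y}.
\end{equation}
Independence gives $\prod_j(1-h_j)\ge1-h$, and so
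\begin{equation}
\label{eq:odds}
 \sum_jo_j\le\prod_j(1+o_j)-1\le\frac{h}{1-h}\le2h .
\end{equation}

\emph{Removing one attribute.}
Let $v_{-j}$, $v_{<j}$, $v_{\le j}$ and $v_{>j}$ denote $v$ with all coordinates
outside the indicated range set to zero. Put $Z:=\min_jS(V_{-j})$, and let $J$ be
the least index attaining the minimum. We claim that, for $y>0$,
\[
 \Pr[Z>2y]\le\Pr[S>y]^2 .
\]
If $Z>2y$, there is a first index $j$ with $S(V_{\le j})>y$. Subadditivity gives
$2y<S(V_{<j})+S(V_{>j})$, so $S(V_{>j})>y$. The event that $j$ is the first such
index is independent of $V_{>j}$, and $\Pr[S(V_{>j})>y]\le\Pr[S>y]$. Summing over
$j$ proves the claim. With~\eqref{eq:tails}, it yields
\begin{equation}
\label{eq:Z}
 \E[Z;\ Z>2\tau]\le2\tau h^2+2\int_\tau^\infty\left(\frac{2\tau h}{y}\right)^2dy
 =10\tau h^2\le5\tau h .
\end{equation}

Define the disjoint events $A_j:=\{S>3\tau,\ J=j,\ a_jV_j>\tau\}$. On the event
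$S>3\tau$,
\begin{equation}
\label{eq:split}
 p(V)\le\sum_j\bigl(V_jx_j(V)-u(V)\bigr)\one_{A_j}+2\tau+Z\one_{\{Z>2\tau\}}.
\end{equation}
On $A_j$, this holds because the attributes other than $j$ contribute at most $Z$
to $V\cdot x(V)$. If no $A_j$ occurs, then $3\tau<S\le Z+\tau$. In that case
$Z>2\tau$ and $p(V)\le S\le Z+\tau$.

\emph{The remaining attribute.}
Fix $j$ and all coordinates except $V_j$. Raising $V_j$ leaves $S(V_{-j})$
unchanged and cannot decrease any other $S(V_{-k})$. Hence the values of $V_j$
for which $A_j$ occurs form an upward-closed interval $I$, on which
$a_jV_j>\tau$. Suppose that $I$ is nonempty, and regard $u$ and $x_j$ as
functions of the value $z$ of coordinate $j$.

For $0\le\ell<a_j$, let $I_\ell:=\{z\in I:x_j(z)>\ell\}$ and
$\theta_\ell:=\inf I_\ell$, ignoring empty intervals. Convexity and nonnegativity
of $u$ give, for $z\in I$,
\[
 zx_j(z)-u(z)\le zx_j(z)-\int_{\inf I}^zx_j(y)\,dy
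 =\int_0^{a_j}\theta_\ell\one_{\{z\in I_\ell\}}\,d\ell .
\]
By~\eqref{eq:tails}, we have $a_j\theta_\ell\Pr[V_j\in I_\ell]\le\tau o_j$. If
$I_\ell$ contains its endpoint, then $a_j\theta_\ell>\tau$, and this follows by
taking a limit from below. Integrating over $\ell$ and over the other coordinates
gives
\[
 \E\bigl[V_jx_j(V)-u(V);\ A_j\bigr]\le\tau o_j .
\]
By~\eqref{eq:odds} and~\eqref{eq:Z}, the three terms in~\eqref{eq:split}
contribute at most $2\tau h$, $2\tau h$ and $5\tau h$.
\end{proof}

\begin{corollary}
\label{cor:bundle}
For one bidder with independent regular attributes, $\REV\le12\BREV$, where
$\BREV:=\sup_yy\Pr[S\ge y]$.
\end{corollary}
\begin{proof}
We may assume $0<\BREV<\infty$. Take $\tau:=2\BREV$, so that $h\le1/2$ and
$\tau h\le\BREV$. Types with $S>3\tau$ contribute at most $9\BREV$. The others
contribute at most $\E[\min\{S,3\tau\}]\le(1+\log6)\BREV\le3\BREV$.
\end{proof}

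\subsection{Truncated Welfare}

Given a threshold $\tau$, call a copy of bidder $i$ with type $v$ \emph{high} if
$S_i(v)>3\tau$, and \emph{low} otherwise. Let $\widehat W(A)$ be the optimal
welfare of the low copies in $A$.

\begin{lemma}
\label{lem:truncate}
Suppose that the attributes are independent and regular. Let $K\ge2$ and
$0<\eta\le1/2$, and put $R:=\VCG_K$ and $L:=40\log(w/\eta)$. There is a threshold
$\tau$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item the expected number of high copies in $N$ is at most $2\eta$;
\item $\E[\widehat W(N)]\le LR$;
\item $\REV\le\E[\widehat W(N_1)]+18LR/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\Cref{lem:tail}, with any large enough threshold, bounds the revenue of all menus
for a given bidder. So $R$ is finite. If $R=0$, then \cref{thm:rents}(a) gives
$W(N)=0$ almost surely, and the claims are trivial. Otherwise, set
$\tau:=LR/\eta$ and $M:=3w\tau$.

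Welfare is revenue plus rents, and at most $w$ groups have positive rent. Hence
\cref{thm:rents}(a) gives
\[
 \E[\min\{W(N),M\}]
 \le R+w\cdot\frac Rw+\int_{R/w}^M\sum_i\Pr[U_i>z]\,dz
 \le R\left(2+4\log\frac{3w^2L}{\eta}\right).
\]
Since $w/\eta\ge2$, we have $4\log L\le L/2$ and
$2+4\log3+8\log(w/\eta)\le L/2$. Therefore
\[
 \E[\min\{W(N),M\}]\le LR .
\]
This proves (ii), because $\widehat W(N)\le\min\{W(N),M\}$.

Markov's inequality also gives $\Pr[W(N)>\tau]\le\eta$. Put
$h_i:=\Pr[S_i(V_i)>\tau]$. The welfare is at least the best value of any one
copy, so $\prod_i(1-h_i)^K\ge1-\eta$. Thus every $h_i\le1/2$, and
\[
 K\sum_ih_i\le-\log(1-\eta)\le2\eta ,
\]
which proves (i).

For (iii), take any mechanism for the original bidders. By interim individual
rationality, the expected payments of low types are at most their expected
welfare, which is at most $\E[\widehat W(N_1)]$. By \cref{lem:tail}, applied to
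the interim menus, high types contribute at most
$9\tau\sum_ih_i\le18\tau\eta/K=18LR/K$.
\end{proof}

\begin{proof}[Proof of \cref{thm:two}]
Apply \cref{lem:truncate} with $K=2$ and $\eta=1/2$. Since
$\widehat W(N_1)\le\widehat W(N)$, we get $\REV\le10LR=400\log(2w)\VCG_2$. If
$\alpha>0$, then \cref{thm:rents}(b) also gives
$\REV\le\WEL\le(19/\alpha)\VCG_2$.
\end{proof}

\begin{corollary}
\label{cor:sample}
Under the assumptions of \cref{thm:two}, a universally truthful mechanism with
one sampled type per bidder earns at least $\REV/(800\Lambda)$ in expectation
from the original bidders.
\end{corollary}
\begin{proof}
Place each bidder and the corresponding sample in a group, in random order, and
run VCG. Discard the allocations and payments of the samples. The resulting
outcome is feasible, and by symmetry the expected revenue is $\VCG_2/2$.
\end{proof}

\section{Nearly Optimal Revenue from Random Invitations}
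\label{sec:main}

We now define the auction of \cref{thm:main}. Put $\delta:=\varepsilon/3$ and
$s_0:=\log(1/\delta)/K$. The lower bound on $K$ will ensure that $s_0<1/2$.
\begin{enumerate}[nosep]
\item With probability $\delta$, set $s:=1$. Otherwise, draw $s$ from
$[s_0,1/2]$ with density $s_0/((1-2s_0)s^2)$.
\item Invite each copy independently with probability $s$.
\item Run VCG on the invited copies, serving at most one in each group.
\end{enumerate}
The invitations do not depend on the bids, so the auction is universally
truthful. The threshold $\tau$ appears only in the analysis.

\begin{proof}[Proof of \cref{thm:main}]
We first use only regularity. Apply \cref{lem:truncate} with $\eta:=\delta/2$, so
that $L=40\log(6w/\varepsilon)$. Suppose that
\begin{equation}
\label{eq:K}
 K\ge\bigl(18+2\log(1/\delta)\bigr)L/\delta .
\end{equation}
Let $A_s$ be the invited set at rate $s$, and let $R(s)$ be the expected VCG
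revenue on $A_s$. Thus $R(1)=R$. Put $F(s):=\E[\widehat W(A_s)]$, which is a
nondecreasing polynomial on $[0,1]$.

\emph{Revenue at a fixed rate.}
Differentiating in each copy's invitation probability gives
\[
 sF'(s)=\E\Bigl[\sum_{b\in A_s}
 \bigl(\widehat W(A_s)-\widehat W(A_s\setminus b)\bigr)\Bigr].
\]
By~\eqref{eq:vcg}, $F(s)-sF'(s)$ is the expected revenue of VCG on the invited
low copies.

Let $s\le1/2$, and condition on the set of invited low copies and on their types.
Every other copy $b$ is either uninvited, or invited and high. The latter has
conditional probability at most
$s\Pr[b\text{ is high}]/(1-s)\le\Pr[b\text{ is high}]$. By
\cref{lem:truncate}(i), with conditional probability at least $1-\delta$ no high
copy is invited. The auction then coincides with VCG on the invited low copies.
Revenue is always nonnegative, so
\[
 R(s)\ge(1-\delta)\bigl(F(s)-sF'(s)\bigr).
\]

\emph{Averaging over rates.}
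The density of $s$ is at least $s_0/s^2$, and $(F-sF')/s^2=-(F/s)'$. Therefore
\begin{align*}
 \RVCG_{K,\varepsilon}
 &\ge\delta R+(1-\delta)^2\bigl(F(s_0)-2s_0F(1/2)\bigr)\\
 &\ge\delta R+(1-\delta)^2F(s_0)-2s_0LR ,
\end{align*}
where the second line uses \cref{lem:truncate}(ii).

\emph{The smallest rate.}
At rate $s_0$, represent each group by its first invited copy, or by its first
copy if none is invited. The representatives' types are distributed as the
original profile and are independent of the invitations. Take an optimal outcome
for the low representatives, and drop the groups with no invited copy. Each group
is dropped with probability $(1-s_0)^K\le\delta$. Hence
\[
 F(s_0)\ge(1-\delta)\,\E[\widehat W(N_1)].
\]
Combining these bounds with~\eqref{eq:K} gives
\begin{equation}
\label{eq:final}
 \RVCG_{K,\varepsilon}\ge(1-\delta)^3\,\E[\widehat W(N_1)]+\frac{18LR}{K}.
\end{equation}
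Since $(1-\delta)^3\ge1-\varepsilon$, \cref{lem:truncate}(iii) shows that this is
at least $(1-\varepsilon)\REV$.

If $\alpha>0$, repeat the argument with every copy declared low and with
$L:=19/\alpha$. Property (i) of \cref{lem:truncate} is then trivial, and property
(ii) is \cref{thm:rents}(b). Under~\eqref{eq:K}, inequality~\eqref{eq:final}
gives
\[
 \RVCG_{K,\varepsilon}\ge(1-\varepsilon)\WEL\ge(1-\varepsilon)\REV .
\]
Substituting the two values of $L$ in~\eqref{eq:K} gives the stated bounds on
$K$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Number of Copies}

In our construction, all winners must use the same one of many standards. A
lottery over standards averages each bidder's values, so the seller can collect a
constant fraction of their mean. A deterministic mechanism must charge for one
standard at a time.

\begin{proof}[Proof of \cref{thm:lower}]
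Let $n:=w$ and $T:=\sqrt n$. Bidder $i$ has $n$ desired bundles
$B_{i1},\ldots,B_{in}$, and values a set at the largest $V_{ij}$ among the
desired bundles it contains. Create one item for each bidder $i$, and put it in
all of that bidder's bundles. For each pair $\{(i,j),(i',j')\}$ with $i\ne i'$
and $j\ne j'$, create an item that lies only in $B_{ij}$ and $B_{i'j'}$.

There are $O(n^4)$ items, and no desired bundle contains another. Two desired
bundles are disjoint exactly when they belong to different bidders and have the
same index $j$. In particular, at most one copy of each bidder can receive a
desired bundle.

Let the $V_{ij}$ be i.i.d.\ on $[1,T]$, with $\Pr[V_{ij}\ge z]=z^{-\beta}$ for
$1\le z\le T$. They are $\alpha$-strongly regular, since
$\psi(z)=\min\{1+z,T\}$. Their mean satisfies
\[
 \mu=1+\int_0^{\log T}e^{-(\beta-1)y}\,dy
 \ge1+\frac1e\min\left\{\log T,\ \frac1\alpha-1\right\}\ge\frac\Lambda6 .
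\]

\emph{A lottery.}
Offer each bidder a ticket at price $\mu/2$. Then draw one index $j$ uniformly,
and give $B_{ij}$ to each ticket holder $i$. A ticket is worth the average of $n$
independent values. This average has mean $\mu$ and variance at most $T\mu/n$. By
Chebyshev's inequality, a bidder declines with probability at most
$4T/(n\mu)\le1/2$. Thus
\[
 \REV\ge n\mu/4\ge n\Lambda/24 .
\]

\emph{Deterministic mechanisms.}
It suffices to bound a deterministic dominant-strategy mechanism for $K$ copies.
By the reduction in \cref{sec:prelim}, we may assume that each copy receives one
desired bundle or nothing. A copy that receives nothing pays at most zero.

Define $\phi(z):=\alpha z$ for $z<T$ and $\phi(T):=T$. Direct integration gives
$\E[\phi(V_{ij});\ V_{ij}\ge\theta]=\theta^{1-\beta}$ for $1\le\theta\le T$.
Hence $\E[\phi(V_{ij})]=1$, and every nonempty upward-closed interval
$I\subseteq\Rp$ satisfies
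\[
 (\inf I)\Pr[V_{ij}\in I]\le\E[\phi(V_{ij});\ V_{ij}\in I].
\]

Fix a copy $b$, an index $j$, and all reported values except $V_{bj}$. By
truthfulness, the values at which $b$ receives its $j$th bundle form an
upward-closed interval $I$, and the payment is constant on $I$. By individual
rationality, that payment is at most $\inf I$. The expected revenue is therefore
at most
\[
 \E\Bigl[\sum_{b,j}\phi(V_{bj})\one_{\{b\text{ receives its $j$th bundle}\}}\Bigr]
 \le\E\bigl[\max_j\Phi_j\bigr],
 \qquad \Phi_j:=\sum_{b\in N}\phi(V_{bj}),
\]
because all winners share one index. Each summand lies in $[0,T]$, and
$e^y\le1+2y$ on $[0,1]$. So $\E[e^{\Phi_j/T}]\le e^{2Kn/T}$, and Jensen's
inequality gives
\[
 \E\bigl[\max_j\Phi_j\bigr]\le T\log\sum_j\E[e^{\Phi_j/T}]
 \le T\log n+2Kn\le3Kn\le\frac{72K}{\Lambda}\REV . \qedhere
\]
\end{proof}

\subsection{Exact Recovery}

The obstacle to exact recovery is a rare chance to sell an upgrade for a small
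premium. The copies almost never compete for it, and a seller who does not know
the premium cannot price it.

\begin{proof}[Proof of \cref{thm:exact}]
Let the outcomes be $(0,0)$, $(1,0)$ and $(0,1)$. Fix $K$ and a prior-independent
dominant-strategy mechanism. Put $q:=1/(2K^2)$, and let $Y$ be exponential with
$\Pr[Y>1]=q$. For $\gamma>0$, consider the type
\[
 V:=(1,\ \min\{Y,1+\gamma\}).
\]
Both attributes are $1/2$-strongly regular. Price the two nonzero outcomes at $1$
and $1+\gamma$, breaking ties toward the higher price. As $\gamma\downarrow0$,
this shows that
\[
 \REV\ge1+\gamma\Pr[Y\ge1+\gamma]=1+\gamma\,(q-o(1)).
\]

Now consider the mechanism for $K$ copies. At most one copy is served, so its
revenue at each profile is at most
\[
 1+\sum_c\bigl((V_{c2}-1)x_{c2}-u_c\bigr),
\]
where $x_{c2}$ is the probability that copy $c$ receives $(0,1)$ and $u_c$ is its
utility. Copies with $Y_c\le1$ contribute at most zero to the sum, and the whole
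sum is at most $\gamma$. Two or more copies have $Y_c>1$ with probability at most
$K^2q^2/2=q/4$.

Suppose that only copy $c$ has $Y_c>1$. The other reports then do not depend on
$\gamma$. Given those reports, let $\xi(z)$ be the value of $x_{c2}$ when $c$
reports $(1,z)$. This function is nondecreasing, and
$u_c\ge\int_1^{V_{c2}}\xi(z)\,dz\ge(V_{c2}-1)\xi(1^+)$. So copy $c$ contributes at
most $\gamma\,(\xi(1+\gamma)-\xi(1^+))$. By dominated convergence, the expectation
of this bound is $o(\gamma)$.

The mechanism therefore earns at most $1+\gamma\,(q/4+o(1))$. For small $\gamma$,
this is less than $\REV$.
\end{proof}

\section{Conclusion and Discussion}

With independent regular attributes, competition recovers nearly optimal revenue
under arbitrary complementarities. For fixed accuracy, the number of copies that
universally truthful mechanisms need in the worst case is
$\Theta(\min\{\log2w,1/\alpha\})$, and VCG on a random set of copies attains this
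bound.

\Cref{thm:lower} does not cover mechanisms that are truthful only in expectation,
and its own lottery is such a mechanism. We do not know whether they can manage
with $O_\varepsilon(1)$ copies for all regular attributes. We have also not
determined the optimal dependence on $\varepsilon$. Finally, exact recovery is
possible for one additive bidder~\cite{Huang26} and impossible in the environment
of \cref{thm:exact}. It would be interesting to characterize the environments
that permit it.

\begin{thebibliography}{EFF{\etalchar{+}}17b}
\small
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[AM06]{AM06}
L.~M. Ausubel and P.~Milgrom.
The lovely but lonely Vickrey auction.
In \emph{Combinatorial Auctions}. MIT Press, 2006.

\bibitem[BCF+25]{BCFLW25}
H.~Beyhaghi, L.~Cai, Y.~Feng, Y.~Li, and S.~M. Weinberg.
Competition complexity in multi-item auctions: Beyond VCG and regularity.
In \emph{EC}, 2025. arXiv:2506.09291.

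\bibitem[BDHS15]{BDHS15}
M.~Bateni, S.~Dehghani, M.~Hajiaghayi, and S.~Seddighin.
Revenue maximization for selling multiple correlated items.
In \emph{ESA}, 2015.

\bibitem[BILW20]{BILW20}
M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M. Weinberg.
A simple and approximately optimal mechanism for an additive buyer.
\emph{Journal of the ACM}, 67(4), 2020.

\bibitem[BK96]{BK96}
J.~Bulow and P.~Klemperer.
Auctions versus negotiations.
\emph{American Economic Review}, 86(1):180--194, 1996.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[BS76]{BS76}
H.~W. Block and T.~H. Savits.
The IFRA closure problem.
\emph{Annals of Probability}, 4(6), 1976.

\bibitem[BW19]{BW19}
H.~Beyhaghi and S.~M. Weinberg.
Optimal (and benchmark-optimal) competition complexity for additive buyers over
independent items.
In \emph{STOC}, 2019.

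\bibitem[CDW16]{CDW16}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg.
A duality-based unified approach to Bayesian mechanism design.
In \emph{STOC}, 2016.

\bibitem[CHMS10]{CHMS10}
S.~Chawla, J.~D. Hartline, D.~L. Malec, and B.~Sivan.
Multi-parameter mechanism design and sequential posted pricing.
In \emph{STOC}, 2010.

\bibitem[CR14]{CR14}
R.~Cole and T.~Roughgarden.
The sample complexity of revenue maximization.
In \emph{STOC}, 2014.

\bibitem[CR17]{CR17}
R.~Cole and S.~Rao.
Applications of $\alpha$-strongly regular distributions to Bayesian auctions.
\emph{ACM Transactions on Economics and Computation}, 5(4), 2017.

\bibitem[CS21]{CS21}
L.~Cai and R.~R. Saxena.
99\% revenue with constant enhanced competition.
In \emph{EC}, 2021. arXiv:2105.08292.

\bibitem[CZ17]{CZ17}
Y.~Cai and M.~Zhao.
Simple mechanisms for subadditive buyers via duality.
In \emph{STOC}, 2017.

\bibitem[DRWX24]{DRWX24}
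M.~Derakhshan, E.~Ryu, S.~M. Weinberg, and E.~Xue.
Settling the competition complexity of additive buyers over independent items.
In \emph{EC}, 2024.

\bibitem[DRY15]{DRY15}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
\emph{Games and Economic Behavior}, 91, 2015.

\bibitem[EFF+17a]{EFFTW17a}
A.~Eden, M.~Feldman, O.~Friedler, I.~Talgam-Cohen, and S.~M. Weinberg.
The competition complexity of auctions: A Bulow--Klemperer result for
multi-dimensional bidders.
In \emph{EC}, 2017.

\bibitem[EFF+17b]{EFFTW17b}
A.~Eden, M.~Feldman, O.~Friedler, I.~Talgam-Cohen, and S.~M. Weinberg.
A simple and approximately optimal mechanism for a buyer with complements.
In \emph{EC}, 2017.

\bibitem[FFR18]{FFR18}
M.~Feldman, O.~Friedler, and A.~Rubinstein.
99\% revenue via enhanced competition.
In \emph{EC}, 2018.

\bibitem[FJ24]{FJ24}
Y.~Feng and Y.~Jin.
Beyond regularity: Simple versus optimal mechanisms, revisited.
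arXiv preprint, 2024.

\bibitem[GH26]{GH26}
Y.~Giannakopoulos and J.~Hahn.
On the power of determinism in multi-item auctions.
arXiv:2609.35711, 2026.

\bibitem[HJ74]{HJ74}
J.~Hoffmann-J{\o}rgensen.
Sums of independent Banach space valued random variables.
\emph{Studia Mathematica}, 52, 1974.

\bibitem[HR09]{HR09}
J.~D. Hartline and T.~Roughgarden.
Simple versus optimal mechanisms.
In \emph{EC}, 2009.

\bibitem[Hua26]{Huang26}
Y.~Huang.
A Bulow--Klemperer theorem for bundling and improved approximation bounds for
simple auctions.
arXiv:2610.24973, 2026.

\bibitem[LO00]{LO00}
R.~Lata{\l}a and K.~Oleszkiewicz.
Between Sobolev and Poincar\'e.
In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics
1745. Springer, 2000.

\bibitem[LY13]{LY13}
X.~Li and A.~C.-C. Yao.
On revenue maximization for selling multiple independently distributed items.
\emph{Proceedings of the National Academy of Sciences}, 110(28), 2013.

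\bibitem[MS56]{MS56}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{Journal of the Franklin Institute}, 262, 1956.

\bibitem[MV08]{MV08}
S.~Micali and P.~Valiant.
Resilient mechanisms for truly combinatorial auctions.
MIT CSAIL technical report, 2008.

\bibitem[RTY12]{RTY12}
T.~Roughgarden, I.~Talgam-Cohen, and Q.~Yan.
Supply-limiting mechanisms.
In \emph{EC}, 2012.

\bibitem[RW18]{RW18}
A.~Rubinstein and S.~M. Weinberg.
Simple mechanisms for a subadditive buyer and applications to revenue
monotonicity.
\emph{ACM Transactions on Economics and Computation}, 6(3--4), 2018.

\end{thebibliography}

\end{document}
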